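\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{Scheduling Maintenance Jobs in Networks with Storage to Maximize Total Flow Over Time: Tight Bounds on the Time Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how finely time must be discretized when arc maintenance jobs with release dates and deadlines are scheduled to maximize the throughput of a network with storage at nodes. Boland, Kalinowski and Kaur showed that integer data can force fractional start times, and that rational start times suffice. Here we determine the worst case exactly. There is always an optimal schedule whose start times have a common denominator of at most $\prod 2u_a$, where $u_a$ is the capacity of arc $a$ and the product is over the $m$ jobs that are not fixed by their time windows. For every choice of these capacities, the bound is attained in a network with at most two storage nodes. A uniform discretization that works for all job parameters on a given network may need a doubly exponentially small step, even for unit arc capacities. Finally, restricting start times to multiples of $1/q$ retains a fraction $\max\{0,1-m/q\}$ of the optimal throughput, and this is best possible for all $m$ and $q$.
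\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a capacitated network in which some arcs have to be taken out of service for maintenance. Each outage has a known duration and must be placed, in one piece, between a release date and a deadline. Flow can be held, up to a storage capacity, at designated nodes. The task is to time the outages so that as much flow as possible gets from the source to the sink within the planning horizon.

The version without storage was introduced by Boland, Kalinowski, Waterer and Zheng~\cite{BKWZ14}, in connection with maintenance planning for a coal export chain~\cite{BKWZ13}. It is strongly NP-hard~\cite{BKWZ14}, even for unit processing times~\cite{BKKK14}. Pearce and Forbes~\cite{PF} solve it by Benders decomposition, and Abed et al.~\cite{Abed} give algorithms and inapproximability results for the related objective of keeping two nodes connected. The consequences of discretizing time have also been examined for service network design~\cite{BHMS} and for inventory routing~\cite{LBS}.

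The work closest to ours is that of Boland, Kalinowski and Kaur~\cite{BKK}, who ask which start times have to be considered when the data are integer. Without storage, integer start times suffice~\cite[Proposition~1]{BKK}. With storage, they exhibit an instance in which a job must start at time $3/2$, and they prove that optimal start times can be chosen rational, with denominators independent of the job parameters~\cite[Proposition~2]{BKK}. Their denominator is the determinant of a basis of a linear program that models the whole time-expanded network and has all arc capacities among its coefficients. No estimate of its size is given. We are not aware of a later estimate, or of a published instance that needs a denominator larger than $2$.

In this paper we give matching upper and lower bounds. Let $J$ be the set of arcs whose job has more than one feasible start time, let $m=|J|$, and let $u_a$ be the capacity of arc $a$. Let $q^*$ be the least positive integer such that, in some optimal schedule, all start times are multiples of $1/q^*$. Our contributions are the following.
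\begin{enumerate}
\item We prove that $q^*\leqslant\prod_{a\in J}2u_a$ (Theorem~\ref{thm:upper}). This bound does not involve the job parameters, the size of the network, the number of fixed jobs, the storage capacities, or the capacities of arcs outside $J$. The same proof gives integrality when there is no storage.
\item We show that equality is attained for every $m$ and every choice of the capacities $u_a$, in a network with $O(m)$ arcs and at most two storage nodes. If these capacities are at least $2$, a single storage node can force $q^*=\prod_{a\in J}u_a$ (Theorem~\ref{thm:tight}).
\item We construct one network with $O(m)$ unit capacity arcs on which $q^*$ takes each of the values $1,\ldots,2^m$ as the job parameters vary (Theorem~\ref{thm:all}). A denominator that serves for all job parameters at once is then doubly exponential in the size of the network.
\item We prove that the worst-case fraction of the optimal throughput that is achievable with start times in $\frac1q\ints$ is exactly $\max\{0,1-m/q\}$ (Theorem~\ref{thm:approx}).
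\end{enumerate}

The main step in the upper bound is to show that the marginal value of an arc is unimodal along a chain of minimum cuts of the time-expanded network. The tools are classical: the lattice structure of minimum cuts~\cite{PQ}, monotonicity arguments of the kind used by Shapley~\cite{Shapley} and Topkis~\cite{Topkis}, and the total unimodularity of interval matrices~\cite{FG}. Our examples use jobs with one unit of slack and paths that are open for a single period, two devices that also appear in the reductions of~\cite{Abed}. The averaging sequence in Theorem~\ref{thm:all} is a minimum mediated sequence, as constructed by Wang~\cite{Wang} following Morenko et al.~\cite{Morenko}. The rounding rule in Theorem~\ref{thm:approx} is taken from the efficient rounding of experimental designs by Pukelsheim and Rieder~\cite{PR}.

\section{Problem formulation}\label{sec:problem}

We use the model of~\cite{BKK}. An instance consists of a network $(V,A,s,t)$, a set $W\subseteq V\setminus\{s,t\}$ of storage nodes, capacities $u_x$ for $x\in A\cup W$, and a time horizon $T$. Each arc $a$ in a set $A_1\subseteq A$ has a job with release date $r_a\geqslant0$, deadline $d_a\leqslant T$ and processing time $p_a\leqslant d_a-r_a$. \emph{Throughout, all data are integers, and capacities and processing times are positive.} We write $u(Y)=\sum_{x\in Y}u_x$. The job on $a$ is \emph{fixed} if $p_a=d_a-r_a$, and \emph{flexible} otherwise. Thus $J$ is the set of arcs with flexible jobs.

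A \emph{schedule} is a vector $\sigma\in X=\prod_{a\in A_1}[r_a,d_a-p_a]$ of start times. An arc $a\in A_1$ is shut during $[\sigma_a,\sigma_a+p_a)$, and arcs are open whenever they are not shut. A \emph{slicing} for $\sigma$ is a sequence $0=\tau_0<\tau_1<\cdots<\tau_n=T$ that contains all start and completion times. Let $A^i$ be the set of arcs that are open in interval $i$, that is, in $[\tau_{i-1},\tau_i)$.

The \emph{time-expanded network} contains a copy of $(V,A^i)$ for each interval $i$, in which arc $a$ has capacity $(\tau_i-\tau_{i-1})u_a$. All copies of $s$ are identified, and so are all copies of $t$. For $v\in W$ and $i<n$, there is an arc of capacity $u_v$ from copy $i$ of $v$ to copy $i+1$; its flow is the \emph{stock} at $v$ at time $\tau_i$. Stocks are zero at times $0$ and $T$. The throughput $\val(\sigma)$ is the maximum value of an $s$-$t$ flow in this network.

This value does not depend on the slicing. Indeed, if an interval is split in two, its flow can be divided in proportion to the lengths of the parts, and the stock at the new time point is a convex combination of the two neighbouring stocks. Conversely, the flows in the two parts can be added.

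For a positive integer $q$ we put
\[
\varphi^*=\max\{\val(\sigma):\sigma\in X\},\qquad
\varphi_q=\max\{\val(\sigma):\sigma\in X,\ q\sigma\text{ integral}\}.
\]
So $\varphi_q$ is the value of a time indexed model with step $1/q$, as in~\cite[Section~5]{BKK}, and $q^*$ is the least $q$ with $\varphi_q=\varphi^*$. The \emph{denominator} of a rational schedule $\sigma$ is the least positive integer $q$ for which $q\sigma$ is integral.

\subsection{An illustrative example}\label{subsec:example}

A \emph{period} is an interval $[j,j+1)$ with $j$ an integer. A \emph{link} $x\Rightarrow y$ of capacity $c$ for this period is a path from $x$ to $y$ through a new non-storage node, with two arcs of capacity $c$. The first arc has a fixed job occupying $[0,j)$ and the second has one occupying $[j+1,T)$, where a job of length zero is omitted. The link acts as an arc that is open only in its period.

Let $T=4$ and $W=\{v_1,v_2\}$, and let all capacities be $1$. There are flexible jobs on two arcs $a_1=(x_1,y_1)$ and $a_2=(x_2,y_2)$, with $(r,d,p)=(0,4,3)$ and $(1,3,1)$, respectively. Write their start times as $g_1$ and $1+g_2$, with $g_1,g_2\in[0,1]$. The links are as follows.
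\begin{center}
\begin{tabular}{@{}ccc@{}}\toprule
period & route & time for which the route is open\\\midrule
$[0,1)$ & $s\Rightarrow x_1\to y_1\Rightarrow v_1$ & $g_1$\\
$[1,2)$ & $s\Rightarrow x_2\to y_2\Rightarrow v_2$ & $g_2$\\
$[2,3)$ & $v_2\Rightarrow x_2\to y_2\Rightarrow v_1$ & $1-g_2$\\
$[3,4)$ & $v_1\Rightarrow x_1\to y_1\Rightarrow t$ & $1-g_1$\\\bottomrule
\end{tabular}
\end{center}
The throughput is $\min\{1-g_1,\ g_1+g_2,\ g_1+1-g_2\}$. With weights $1/2$, $1/4$, $1/4$, the three terms average to $3/4$ for every schedule. They are equal only for $g_1=1/4$ and $g_2=1/2$, so this is the unique optimal schedule. Hence $q^*=4$: each unit capacity job has doubled the denominator.

\subsection{A minimum cut formulation}\label{subsec:cuts}

Let $\mathcal S=\{R\subseteq V:s\in R,\ t\notin R\}$. For $B\subseteq A$ and $R\in\mathcal S$, let $c_B(R)$ be the total capacity of the arcs of $B$ that leave $R$. The function $c_B$ is submodular. Given a schedule and a slicing, we write $c_i$ for $c_{A^i}$.

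A \emph{cut} of the time-expanded network is a sequence $S=(S_1,\ldots,S_n)\in\mathcal S^n$, and its capacity is
\begin{equation}\label{eq:cut}
\capa(S)=\sum_{i=1}^n(\tau_i-\tau_{i-1})\,c_i(S_i)+\sum_{i=1}^{n-1}u\bigl(W\cap(S_i\setminus S_{i+1})\bigr).
\end{equation}
Unions, intersections and inclusions of cuts are taken componentwise. By the max-flow min-cut theorem, $\val(\sigma)=\min_S\capa(S)$. Using a common slicing for two schedules, we get
\[
|\val(\sigma)-\val(\sigma')|\leqslant2\sum_{a\in A_1}u_a|\sigma_a-\sigma'_a|.
\]
In particular, the set of optimal schedules is nonempty and compact.

\section{Properties of minimum cuts}\label{sec:properties}

In this section a schedule and a slicing are fixed. We need to know how the minimum cuts react when the time points move. The first lemma shows that it is enough to follow a single chain.

\begin{lemma}\label{lem:chain}
Let $S^0\subset S^1\subset\cdots\subset S^\ell$ be a maximal chain of minimum cuts. Let $\capa'$ be obtained from~\eqref{eq:cut} by changing the time points, keeping their order and the sets $A^i$. If $\capa'$ is constant on the chain, then it is constant on the set of all minimum cuts for $\capa$.
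\end{lemma}
\begin{proof}
For any cuts $S$ and $S'$, the quantity
\begin{equation}\label{eq:defect}
\capa(S)+\capa(S')-\capa(S\cap S')-\capa(S\cup S')
\end{equation}
is the total capacity of the arcs joining $S\setminus S'$ and $S'\setminus S$, in either direction. If $S$ and $S'$ are minimum cuts, then~\eqref{eq:defect} is also nonpositive. Hence $S\cap S'$ and $S\cup S'$ are minimum cuts, and there are no such arcs, all capacities being positive. So for minimum cuts~\eqref{eq:defect} also vanishes with $\capa'$ in place of $\capa$.

Let $S$ be a minimum cut. By maximality of the chain, $S^0\subseteq S\subseteq S^\ell$, and for $k\geqslant1$ the minimum cut $(S\cap S^k)\cup S^{k-1}$ is either $S^{k-1}$ or $S^k$. Therefore
\[
\capa'(S\cap S^k)-\capa'(S\cap S^{k-1})=\capa'\bigl((S\cap S^k)\cup S^{k-1}\bigr)-\capa'(S^{k-1})=0.
\]
Summing over $k$ gives $\capa'(S)=\capa'(S^0)$.
\end{proof}

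For $1\leqslant i<n$, the coefficient of $\tau_i$ in~\eqref{eq:cut} is $c_i(S_i)-c_{i+1}(S_{i+1})$. Here both the arc set and the node set can change between the two terms. We now show that, for a minimum cut, the two terms are minima over one and the same family. For $P,Q\in\mathcal S$, let
\[
\langle P,Q\rangle=\{R\in\mathcal S:\ P\cap Q\cap W\subseteq R\cap W\subseteq P\cup Q\}.
\]

\begin{lemma}\label{lem:local}
Let $S$ be a minimum cut, let $1\leqslant i<n$, and let $\mathcal I=\langle S_i,S_{i+1}\rangle$. Then
\[
c_i(S_i)=\min_{R\in\mathcal I}c_i(R)\qquad\text{and}\qquad c_{i+1}(S_{i+1})=\min_{R\in\mathcal I}c_{i+1}(R).
\]
\end{lemma}
\begin{proof}
Both $S_i$ and $S_{i+1}$ belong to $\mathcal I$. Let $R\in\mathcal I$. Split interval $i$ into halves and consider the cut $(S_1,\ldots,S_i,R,S_{i+1},\ldots,S_n)$ for the refined slicing. On each storage node, $R$ agrees with $S_i$ or with $S_{i+1}$, so the storage term in~\eqref{eq:cut} is unchanged. The capacity of the new cut is thus
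\[
\capa(S)+\tfrac12(\tau_i-\tau_{i-1})\bigl(c_i(R)-c_i(S_i)\bigr).
\]
Refining the slicing does not change the minimum cut capacity, and so $c_i(R)\geqslant c_i(S_i)$. For the second equation, use $R$ on the first half of interval $i+1$ instead.
\end{proof}

An \emph{interval vector} is a $0$-$1$ vector whose ones are consecutive; the zero vector is included. The next lemma is the unimodality property mentioned in the introduction.

\begin{lemma}\label{lem:unimodal}
Let $P_0\subseteq\cdots\subseteq P_\ell$ and $Q_0\subseteq\cdots\subseteq Q_\ell$ be members of $\mathcal S$. Put $\mathcal I_k=\langle P_k,Q_k\rangle$ and $\mu_k(B)=\min_{R\in\mathcal I_k}c_B(R)$. Then, for every $B\subseteq A$ and $a\in A\setminus B$, the vector
\[
\bigl(\mu_k(B\cup\{a\})-\mu_k(B)\bigr)_{k=0,\ldots,\ell}
\]
is a sum of $u_a$ interval vectors.
\end{lemma}
\begin{proof}
Let $a=(x,y)$, and write $c=c_B$ and $\mu_k=\mu_k(B)$. With $\min\varnothing=\infty$, define
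\[
\xi_k=\min\{c(R):R\in\mathcal I_k,\ x\notin R\}-\mu_k,\qquad
\eta_k=\min\{c(R):R\in\mathcal I_k,\ y\in R\}-\mu_k.
\]
Adding $a$ to $B$ leaves $c(R)$ unchanged if $x\notin R$ or $y\in R$, and increases it by $u_a$ otherwise. Hence
\begin{equation}\label{eq:marginal}
\mu_k(B\cup\{a\})-\mu_k=\min\{u_a,\xi_k,\eta_k\}.
\end{equation}
Let $k<l$, $R\in\mathcal I_k$ and $R'\in\mathcal I_l$. Since both chains are increasing, $R\cap R'\in\mathcal I_k$ and $R\cup R'\in\mathcal I_l$.

If $\xi_l$ is finite, choose $R$ with $c(R)=\mu_k$, and $R'$ with $x\notin R'$ and $c(R')=\mu_l+\xi_l$. Then $x\notin R\cap R'$, and submodularity gives
\[
(\mu_k+\xi_k)+\mu_l\leqslant c(R\cap R')+c(R\cup R')\leqslant\mu_k+(\mu_l+\xi_l).
\]
If $\eta_k$ is finite, choose $R$ with $y\in R$ and $c(R)=\mu_k+\eta_k$, and $R'$ with $c(R')=\mu_l$. Then $y\in R\cup R'$, and
\[
\mu_k+(\mu_l+\eta_l)\leqslant c(R\cap R')+c(R\cup R')\leqslant(\mu_k+\eta_k)+\mu_l.
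\]
So $(\xi_k)$ is nondecreasing and $(\eta_k)$ is nonincreasing. For each $j\in\{1,\ldots,u_a\}$, the set $\{k:\xi_k\geqslant j,\ \eta_k\geqslant j\}$ is therefore an interval. As $\xi_k$ and $\eta_k$ are nonnegative integers or $\infty$, the indicator vectors of these $u_a$ intervals add up to~\eqref{eq:marginal}.
\end{proof}

\section{Upper bounds}\label{sec:upper}

We use the fact that a square matrix whose columns are interval vectors has determinant $0$, $1$ or $-1$~\cite{FG}.

\begin{theorem}\label{thm:upper}
Every instance has an optimal schedule $\sigma$ such that $q\sigma$ and $q\varphi^*$ are integral for some positive integer
\[
q\leqslant\prod_{a\in J}2u_a.
\]
If $W=\varnothing$, then we can take $q=1$.
\end{theorem}
\begin{proof}
Let $\sigma$ be the lexicographically smallest optimal schedule, and take the slicing formed by $0$, $T$ and the start and completion times. Let $f_1,\ldots,f_\nu$ be the distinct nonzero fractional parts of the start times, and let $J_h$ be the set of arcs whose start time has fractional part $f_h$. For $a\in J_h$ we have $r_a<\sigma_a<d_a-p_a$, so the sets $J_h$ are disjoint subsets of $J$. The completion time of a job has the same fractional part as its start time. Let $E_h\subseteq\{1,\ldots,n-1\}$ be the set of indices $i$ for which $\tau_i$ has fractional part $f_h$.

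For $\delta\in\reals^\nu$, let $\sigma(\delta)$ be obtained by shifting the jobs in $J_h$ by $\delta_h$, for every $h$, and shift the points $\tau_i$, $i\in E_h$, with them. For $\delta$ near $0$ this gives a feasible schedule and a slicing with the same sets $A^i$. By~\eqref{eq:cut}, a cut $S$ then has capacity
\begin{equation}\label{eq:affine}
b(S)+\sum_{h=1}^\nu\gamma_h(S)(f_h+\delta_h),\qquad
\gamma_h(S)=\sum_{i\in E_h}\bigl(c_i(S_i)-c_{i+1}(S_{i+1})\bigr),
\end{equation}
where $b(S)$ is an integer. Let $S^0\subset\cdots\subset S^\ell$ be a maximal chain of minimum cuts for $\sigma$, and let $G$ be the integer matrix whose row $k$ is $(1,\gamma_1(S^k),\ldots,\gamma_\nu(S^k))$. Since each $S^k$ has capacity $\varphi^*$,
\begin{equation}\label{eq:system}
G\,(-\varphi^*,f_1,\ldots,f_\nu)^\top=-\bigl(b(S^0),\ldots,b(S^\ell)\bigr)^\top.
\end{equation}

We first show that $G$ has rank $\nu+1$. Suppose that $G(-\alpha,\delta_1,\ldots,\delta_\nu)^\top=0$, and let $|\varepsilon|$ be small. For the schedule $\sigma(\varepsilon\delta)$, each cut of the chain has capacity $\varphi^*+\varepsilon\alpha$. By Lemma~\ref{lem:chain}, so has every cut that is minimum for $\sigma$. The finitely many other cuts still have larger capacity, and hence $\val(\sigma(\varepsilon\delta))=\varphi^*+\varepsilon\alpha$. Both signs of $\varepsilon$ are allowed, so optimality forces $\alpha=0$. Then $\sigma(\varepsilon\delta)$ and $\sigma(-\varepsilon\delta)$ are both optimal, and the lexicographic choice of $\sigma$ forces $\delta=0$.

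Next we describe the columns of $G$. Fix $i\in E_h$, and define $\mu_k$ as in Lemma~\ref{lem:unimodal} with $P_k=S^k_i$ and $Q_k=S^k_{i+1}$. By Lemma~\ref{lem:local},
\[
c_i(S^k_i)-c_{i+1}(S^k_{i+1})=\mu_k(A^i)-\mu_k(A^{i+1})\qquad(k=0,\ldots,\ell).
\]
Pass from $A^i$ to $A^{i+1}$ one arc at a time, deleting the arcs whose jobs start at $\tau_i$ and adding those whose jobs end at $\tau_i$. By Lemma~\ref{lem:unimodal}, the step for arc $a$ contributes, up to sign, a sum of $u_a$ interval vectors. As $i$ ranges over $E_h$, each arc of $J_h$ occurs in exactly two steps, and no other arc occurs. So the column $(\gamma_h(S^k))_k$ is a signed sum of $2u(J_h)$ interval vectors.

Let $G'$ consist of $\nu+1$ linearly independent rows of $G$, in their original order, and put $q=|\det G'|$. Interval vectors remain interval vectors when entries are deleted, and the first column of $G'$ is an interval vector. Expanding the determinant linearly in each of the other columns gives
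\[
q\leqslant\prod_{h=1}^\nu\ \sum_{a\in J_h}2u_a\leqslant\prod_{h=1}^\nu\ \prod_{a\in J_h}2u_a\leqslant\prod_{a\in J}2u_a,
\]
where the second inequality holds because $2u_a\geqslant2$. Cramer's rule, applied to the corresponding equations of~\eqref{eq:system}, shows that $q\varphi^*$ and $qf_1,\ldots,qf_\nu$ are integers.

If $W=\varnothing$, then $\langle P,Q\rangle=\mathcal S$ for all $P$ and $Q$, so $\mu_k$ does not depend on $k$. All rows of $G$ are then equal, which gives $\nu=0$ and $q=1$.
\end{proof}

Theorem~\ref{thm:upper} implies Propositions~1 and~2 of~\cite{BKK}. For the latter, note that the least common multiple of the positive integers up to $\prod_{a\in A_1}2u_a$ is a valid common denominator for all job parameters.

\section{Lower bounds}\label{sec:lower}

In Section~\ref{subsec:example}, a weighted average of cut capacities was independent of the schedule, and only one schedule attained it. We first turn this into a general construction, and then apply it three times.

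\subsection{Instances with a prescribed optimal schedule}\label{subsec:construction}

Fix positive integers $u_1,\ldots,u_m$ and real \emph{potentials}
\[
0=\pi_0<\pi_1<\cdots<\pi_m<\pi_{m+1}=1.
\]
Index $0$ stands for the sink, index $m+1$ stands for the source, and the indices $1,\ldots,m$ are called \emph{buffers}. Let $e_0,\ldots,e_{m+1}$ be the unit vectors of $\ints^{m+2}$.

A \emph{transfer} is a nonzero vector $w\in\ints^{m+2}$ whose entries sum to zero, such that $i>j$ whenever $w_i>0>w_j$. We read $w_i$ as the net rate at which flow is taken from $i$. The \emph{size} of $w$ is the sum of its positive entries. Suppose that for each $k\in\{1,\ldots,m\}$ we are given transfers $w^k$ and $z^k$, of size at most $u_k$, with
\begin{equation}\label{eq:balance}
\pi\cdot w^k=\pi\cdot z^k.
\end{equation}
Let $L$ be the $m\times m$ matrix with entries $L_{ik}=z^k_i-w^k_i$ for $1\leqslant i,k\leqslant m$.

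We consider $4m$ \emph{activities}: the $2m$ transfers, and for each buffer $i$ a filling $F_i$ and a draining $D_i$. A \emph{plan} is a linear order of the activities, together with an assignment of a storage node $v(i)$ to each buffer $i$, such that
\begin{enumerate}
\item[(i)] $w^k$ precedes $z^k$ for every $k$,
\item[(ii)] $F_i$ precedes $D_i$, and each transfer with a nonzero entry $i$ lies between them, and
\item[(iii)] if $i<j$ and $v(i)=v(j)$, then $D_i$ precedes $F_j$.
\end{enumerate}

Suppose that we have a plan, and a vector $f\in[0,1)^m$ with $Lf\in\ints^m$. Choose integers $\beta_i>\sum_k(|w^k_i|+|z^k_i|)$, and put
\begin{equation}\label{eq:drain}
\beta'_i=\beta_i-\sum_{k=1}^m\bigl(f_kw^k_i+(1-f_k)z^k_i\bigr)=\beta_i-\sum_{k=1}^mz^k_i+(Lf)_i.
\end{equation}
Then $\beta'_i$ is an integer and $0<\beta'_i<2\beta_i$. We define an instance with $T=4m$, in which the activities occupy one period each, in the order of the plan. Put $v(0)=t$ and $v(m+1)=s$.
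\begin{itemize}
\item A storage node $v$ has capacity $2\max\{\beta_i:v(i)=v\}$.
\item For the period of $F_i$ there is a link $s\Rightarrow v(i)$ of capacity $\beta_i$. For the period of $D_i$ there is a link $v(i)\Rightarrow t$ of capacity $\beta'_i$.
\item For each $k$ there is an arc $a_k=(x_k,y_k)$ of capacity $u_k$ between two new non-storage nodes. If $w^k$ and $z^k$ occupy $[j,j+1)$ and $[j',j'+1)$, its job has $(r,d,p)=(j,\,j'+1,\,j'-j)$.
\item For the period of a transfer $w\in\{w^k,z^k\}$, there is a link $v(i)\Rightarrow x_k$ for each $i$ with $w_i>0$, and a link $y_k\Rightarrow v(i)$ for each $i$ with $w_i<0$. The link for $i$ has capacity $|w_i|$.
\end{itemize}
The flexible jobs are exactly those on $a_1,\ldots,a_m$.

\begin{lemma}\label{lem:construction}
If $L$ is nonsingular, then this instance has a unique optimal schedule, and it is given by $\sigma_{a_k}=r_{a_k}+f_k$ for $k=1,\ldots,m$.
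\end{lemma}
\begin{proof}
Write an arbitrary schedule as $\sigma_{a_k}=r_{a_k}+g_k$ with $g\in[0,1]^m$, and consider any feasible flow for a slicing that contains all integers in $[0,T]$. Arc $a_k$ is open for time $g_k$ in the period of $w^k$, and for time $1-g_k$ in the period of $z^k$. The links of these transfers can carry flow only while $a_k$ is open. So their links for $i$ carry total amounts of at most $g_k|w^k_i|$ and $(1-g_k)|z^k_i|$, respectively. The links of $F_i$ and $D_i$ carry at most $\beta_i$ and $\beta'_i$.

Call buffer $i$ active from the start of $F_i$ to the end of $D_i$. By (ii) and (iii), the stock at a storage node changes only while one of its buffers is active, and only through links belonging to that buffer. If $i<j$ are successive buffers at the same node, we regard the stock at the end of $D_i$ as flow on a \emph{carry-over arc} from $i$ to $j$. The total amounts on the links and carry-over arcs then form a static flow from $m+1$ to $0$, whose value is the throughput. The nodes of this static network are $0,\ldots,m+1$, together with one node for each transfer, representing $a_k$ in the period of that transfer.

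Give the node of a transfer $w$ a potential $\theta$ with
\[
\max\{\pi_j:w_j<0\}<\theta<\min\{\pi_i:w_i>0\}.
\]
The potential drop is then positive along every link and negative along every carry-over arc. By flow conservation, the value of the static flow is the sum, over its arcs, of flow times potential drop. Since $\sum_iw_i(\pi_i-\theta)=\pi\cdot w$, the throughput is at most
\[
\Phi=\sum_{i=1}^m\bigl((1-\pi_i)\beta_i+\pi_i\beta'_i\bigr)+\sum_{k=1}^m\bigl(g_k\,\pi\cdot w^k+(1-g_k)\,\pi\cdot z^k\bigr).
\]
By~\eqref{eq:balance}, $\Phi$ does not depend on $g$. The throughput equals $\Phi$ if and only if all links attain the bounds above and nothing is carried over. In that case, conservation at buffer $i$ reads $\beta'_i=\beta_i-\sum_kz^k_i+(Lg)_i$. Comparison with~\eqref{eq:drain} gives $Lg=Lf$, and so $g=f$.

It remains to attain $\Phi$ for $g=f$. Use each filling and draining link at full capacity throughout its period. Use each link of $w^k$ or $z^k$ at full capacity during the part of its period in which $a_k$ is open. The entries of a transfer sum to zero and its size is at most $u_k$, so this flow can pass through $a_k$. The stock at $v(i)$ rises from $0$ to $\beta_i$ during $F_i$, and then stays between $0$ and $2\beta_i$ by the choice of $\beta_i$. By~\eqref{eq:drain} it equals $\beta'_i$ when $D_i$ starts, and it falls to $0$ during $D_i$. The flow is therefore feasible, and its value is $\Phi$.
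\end{proof}

\subsection{Attaining the upper bound}\label{subsec:tight}

\begin{theorem}\label{thm:tight}
Let $u_1,\ldots,u_m$ be positive integers. There is an instance with $O(m)$ arcs, at most two storage nodes, and $m$ flexible jobs on arcs of capacities $u_1,\ldots,u_m$, whose unique optimal schedule has denominator $\prod_{k=1}^m2u_k$. If all $u_k\geqslant2$, there is also such an instance with one storage node and denominator $\prod_{k=1}^mu_k$.
\end{theorem}
\begin{proof}
For the first claim, we may assume $u_1\geqslant\cdots\geqslant u_m$. For $k=1,\ldots,m$, put
\[
\pi_k=\frac12+\frac{\pi_{k-1}}{2u_k},\qquad w^k=u_k(e_{m+1}-e_k),\qquad z^k=u_ke_k-e_{k-1}-(u_k-1)e_0.
\]
By induction, $\pi_k<1$. Also $\pi_1>\pi_0$, and for $k<m$ the inequality $\pi_k>\pi_{k-1}$ implies $\pi_{k+1}>\pi_k$, because $u_{k+1}\leqslant u_k$. Both $w^k$ and $z^k$ are transfers of size $u_k$, and
\[
\pi\cdot w^k=u_k(1-\pi_k)=u_k\pi_k-\pi_{k-1}=\pi\cdot z^k.
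\]
Assign the odd buffers to one storage node and the even buffers to another. Order the activities in blocks $(F_k,w^k,z^k,D_{k-1})$ for $k=1,\ldots,m$, omitting $D_0$, and finish with $D_m$. Buffer $k$ occurs only in $w^k$, $z^k$ and $z^{k+1}$, so this is a plan.

We have $(Lf)_i=2u_if_i-f_{i+1}$, with the convention $f_{m+1}=0$. Thus $L$ is triangular and nonsingular, and $Lf$ is integral for $f_i=\prod_{k\geqslant i}(2u_k)^{-1}$. Lemma~\ref{lem:construction} gives the required instance. It has $O(m)$ arcs, since each transfer has at most three nonzero entries.

For the second claim, put
\[
\pi_k=\prod_{l\geqslant k}u_l^{-1},\qquad w^k=u_k(e_k-e_0),\qquad z^k=e_{k+1}-e_0.
\]
The potentials are strictly increasing because $u_k\geqslant2$, and~\eqref{eq:balance} reads $u_k\pi_k=\pi_{k+1}$. Assign all buffers to one storage node. The blocks $(F_k,z^{k-1},w^k,D_k)$ for $k=1,\ldots,m$, with $z^0$ omitted and $z^m$ appended, form a plan. Now $(Lf)_i=f_{i-1}-u_if_i$ with $f_0=0$, and Lemma~\ref{lem:construction} applies with $f_i=\prod_{k\leqslant i}u_k^{-1}$.
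\end{proof}

\subsection{Varying the jobs on a fixed network}\label{subsec:fixed}

If at most $m$ jobs are flexible and their arcs have unit capacity, then $q^*\leqslant2^m$ by Theorem~\ref{thm:upper}. We now show that all the values permitted by this bound occur on a single network.

\begin{theorem}\label{thm:all}
For every $m\geqslant1$ there is a network with $O(m)$ arcs, all of capacity $1$, and at most three storage nodes, with the following property. For each $q\in\{1,\ldots,2^m\}$, the job parameters can be chosen so that $m$ jobs are flexible and the unique optimal schedule has denominator $q$. The storage capacities, the set $A_1$ and the horizon $T=4m$ do not depend on $q$.
\end{theorem}
\begin{proof}
By repeated doubling, choose a multiple $\bar q$ of $q$ with $2^{m-1}<\bar q\leqslant2^m$. Write $2^m-\bar q=\sum_{k=1}^m\varepsilon_k2^{m-k}$ with $\varepsilon_k\in\{0,1\}$, and note that $\varepsilon_1=0$. For $k=m,\ldots,1$, put
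\[
\pi_k=\frac12\Bigl(\pi_{k+1}+\frac{\varepsilon_k}{\bar q}\Bigr),\qquad w^k=e_k-e_{\varepsilon_k},\qquad z^k=e_{k+1}-e_k.
\]
Then $\pi_1=2^{-m}\bigl(1+(2^m-\bar q)/\bar q\bigr)=1/\bar q$. Moreover $\pi_{k+1}\geqslant2^{k-m}>1/\bar q$, so $\pi_k<\pi_{k+1}$. The vectors $w^k$ and $z^k$ are transfers of size $1$, and they satisfy~\eqref{eq:balance} because $\pi_{\varepsilon_k}=\varepsilon_k/\bar q$.

Give buffer $1$ its own storage node, and assign the remaining buffers to two further nodes according to parity. Start with $F_1$, and continue with the blocks $(w^k,F_{k+1},z^k,D_k)$ for $k=1,\ldots,m$, omitting $F_{m+1}$ and moving $D_1$ to the very end. A buffer $k\geqslant2$ occurs only in $z^{k-1}$, $w^k$ and $z^k$, so this is a plan.

The matrix $L$ is given by
\[
(Lf)_1=-2f_1+\sum_{k=1}^m\varepsilon_kf_k,\qquad (Lf)_i=f_{i-1}-2f_i\quad(2\leqslant i\leqslant m).
\]
Rows $2,\ldots,m$ vanish exactly on the multiples of $\omega=(2^{m-1},\ldots,2,1)$, and $(L\omega)_1=-\bar q$. Hence $L$ is nonsingular. Let $f$ be the vector of fractional parts of $\omega/q$. Since $q$ divides $\bar q$, the vector $Lf$ is integral. By Lemma~\ref{lem:construction}, we obtain an instance whose unique optimal schedule has denominator $q$.

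It remains to make the network independent of $q$. The plan does not depend on $q$, and we can always take $\beta_1=m+2$ and $\beta_i=4$ for $i\geqslant2$. Provide $\beta_i$ parallel unit links for $F_i$ and $2\beta_i$ for $D_i$. For the period of $w^k$, $k\geqslant2$, provide both $y_k\Rightarrow t$ and $y_k\Rightarrow v(1)$. This gives $O(m)$ unit capacity arcs in total. For a given $q$, each surplus link is disabled by letting one of its fixed jobs occupy the whole horizon.
\end{proof}

Suppose that, on this network, the step $1/Q$ with $Q$ an integer yields an optimal schedule for all job parameters. By uniqueness of the optimal schedules, $Q$ is a multiple of $\lcm(1,\ldots,2^m)$, which is $\exp\bigl((1+o(1))2^m\bigr)$ by the prime number theorem. By Theorem~\ref{thm:upper}, this least common multiple is also sufficient as long as at most $m$ jobs are flexible.

\section{Coarser discretizations}\label{sec:approx}

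A discretization with a guarantee of optimality is thus impractically fine in general. If a small loss is accepted, a number of steps per time unit that is linear in $m$ is enough, and in the worst case it is also needed.

\begin{theorem}\label{thm:approx}
For all positive integers $m$ and $q$,
\[
\inf\frac{\varphi_q}{\varphi^*}=\max\Bigl\{0,\ 1-\frac mq\Bigr\},
\]
where the infimum is over all instances with $m$ flexible jobs and $\varphi^*>0$. For $q\leqslant m$ it is attained by an instance in which all capacities are $1$.
\end{theorem}
\begin{proof}
For the lower bound we may assume $q>m$. Let $\sigma$ be optimal, and let $f_1<\cdots<f_\nu$ be the distinct nonzero fractional parts of its start times, so that $\nu\leqslant m$. Put $f_0=0$ and $f_{\nu+1}=1$, and let
\[
n_h=\bigl\lceil(q-\nu)(f_{h+1}-f_h)\bigr\rceil\qquad(h=0,\ldots,\nu).
\]
The sum of these integers is less than $(q-\nu)+(\nu+1)$, so it is at most $q$. Increase $n_0$ until the sum equals $q$.

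Let $\psi$ be the piecewise linear function that maps $j+f_h$ to $j+(n_0+\cdots+n_{h-1})/q$, for all integers $j$ and all $h$. It fixes the integers, commutes with integer translations, and has slope at least $1-\nu/q>0$ on each piece. Hence $\sigma'_a=\psi(\sigma_a)$ defines a feasible schedule with $q\sigma'$ integral. Moreover, $\psi$ maps a slicing for $\sigma$ to a slicing for $\sigma'$ with the same sets $A^i$. By~\eqref{eq:cut}, every cut retains at least a fraction $1-\nu/q$ of its capacity. So $\varphi_q\geqslant\val(\sigma')\geqslant(1-m/q)\varphi^*$.

For the upper bound, let $K$ be a positive integer and let $T=m+1$. Take storage nodes $v_1,\ldots,v_m$ of capacity $1$, and arcs $a_k=(x_k,y_k)$ with jobs $(r,d,p)=(k-1,k+1,1)$ for $k=1,\ldots,m$. Add links to form the following routes:
\begin{align*}
&s\Rightarrow x_1\to y_1\Rightarrow v_1 &&\text{in }[0,1),\\
&v_k\Rightarrow x_k\to y_k\Rightarrow x_{k+1}\to y_{k+1}\Rightarrow v_{k+1} &&\text{in }[k,k+1),\ 1\leqslant k<m,\\
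&v_m\Rightarrow x_m\to y_m\Rightarrow t &&\text{in }[m,m+1).
\end{align*}
The link $s\Rightarrow x_1$ has capacity $1$, and all other links and arcs have capacity $K$. Write $\sigma_{a_k}=k-1+g_k$ and put $g_{m+1}=1$. The first route is open for time $g_1$. For $k\geqslant1$, the route in $[k,k+1)$ is open for time $\lambda_k=\max\{0,g_{k+1}-g_k\}$. All flow has to use these routes in turn, so
\[
\val(\sigma)=\min\{g_1,K\lambda_1,\ldots,K\lambda_m\}.
\]
Taking $g_k=(K+k-1)/(K+m)$ shows that $\varphi^*\geqslant K/(K+m)$. If $q\sigma$ is integral and $\val(\sigma)>0$, then $g_{k+1}-g_k\geqslant1/q$ for $k=1,\ldots,m$, and hence $g_1\leqslant1-m/q$. Therefore
\[
\frac{\varphi_q}{\varphi^*}\leqslant\Bigl(1+\frac mK\Bigr)\max\Bigl\{0,\ 1-\frac mq\Bigr\}.
\]
For $q>m$ let $K\to\infty$, and for $q\leqslant m$ take $K=1$.
\end{proof}

\section{Extensions}\label{sec:extensions}

In applications an arc often has several jobs. Such an arc can be replaced by a path through new non-storage nodes, with one arc for each job. Theorems~\ref{thm:upper} and~\ref{thm:approx} then apply, with one factor $2u_a$ for each flexible job on $a$, and with $m$ the total number of flexible jobs.

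Precedence relations between jobs, and limits on the number of jobs from a given set that may run simultaneously, are discussed in~\cite[Section~7]{BKK}. Such constraints define a closed subset of $X$, and whether they hold depends only on the order of the start and completion times, including ties. This order is preserved by the shifts $\sigma(\delta)$ in the proof of Theorem~\ref{thm:upper}, and by the map $\psi$ in the proof of Theorem~\ref{thm:approx}. So Theorem~\ref{thm:upper} and the inequality $\varphi_q\geqslant(1-m/q)\varphi^*$ for $q>m$ remain valid, provided that a feasible schedule exists.

\section{Conclusions and future work}

For networks with two or more storage nodes, the largest denominator that optimality can require is exactly $\prod_{a\in J}2u_a$. Two questions about the number of storage nodes remain open. First, for a single storage node and capacities $u_a\geqslant2$, our results place the worst case between $\prod_{a\in J}u_a$ and $\prod_{a\in J}2u_a$, and we do not know its exact value. Second, the extremal instances in Theorem~\ref{thm:approx} have $m$ storage nodes. It would be useful to know whether, with a bounded number of storage nodes, a given accuracy can be reached with a step that is independent of the number of jobs.

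\end{document}
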